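\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,geometry}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{df}{Definition}[section]
\newtheorem{rmk}{Remark}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lm}{Lemma}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\LL}{\mathbb{L}^2}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\tL}{\widetilde{L}}
\newcommand{\nn}[1]{[\![#1]\!]_p}

\begin{document}

\title[Almost sure insensitizing controls]{Almost sure insensitizing controls for stochastic parabolic equations with dynamic boundary conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Insensitizing controls for stochastic parabolic equations are designed for the expectation of an energy. We ask whether the energy itself can be insensitized, along almost every sample path. We consider linear equations with dynamic boundary conditions, smooth deterministic time-independent coefficients and zero nominal initial state. One control acts in the drift, away from the boundary, and two act in the noise terms. For the total bulk-surface energy, almost sure insensitization is possible for all square-integrable adapted sources whose mean vanishes exponentially fast at the initial time if and only if the boundary noise coefficient is the trace of the bulk one. For the energy of a Lipschitz subregion, together with its share of the boundary, the same criterion holds on the observed part of the boundary, provided that the control region contains the interior interface of the subregion. If this interface leaves the closure of the control region, some smooth source cannot be insensitized almost surely.
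\end{abstract}
\maketitle

\section{Introduction and Main Results}

An insensitizing control removes the first-order effect of an error in the initial state on a given energy. When the system is driven by noise, the energy is a random variable, and an experiment records one realization of it. A control that insensitizes its expectation may leave a first-order error in each experiment. In this paper, we study when this error can be removed with probability one. Under dynamic boundary conditions, the answer depends on whether the bulk and the surface feel the noise with the same intensity.

Let us fix the notation. Let $T>0$, and let $G\subset\R^N$, $N\geq2$, be a bounded domain with $C^\infty$ boundary $\Gamma$ and outer unit normal $\nu$. The control region $G_0\Subset G$ is open and nonempty. The observation region $\cO\subset G$ is a nonempty open set with Lipschitz boundary, and $\cO_\Gamma$ is an open, possibly empty, subset of $\Gamma$. Set
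\[
Q=(0,T)\times G,\qquad \Sigma=(0,T)\times\Gamma,\qquad \Gamma_\cO=\Gamma\cap\overline{\cO},\qquad \LL=L^2(G)\times L^2(\Gamma).
\]
We call $\partial\cO\cap G$ the \emph{interface}. Let $W$ be a real Brownian motion on a complete probability space $(\Omega,\cF,\mathbb P)$, with augmented natural filtration $\{\cF_t\}$. The space of square-integrable adapted processes with values in a Hilbert space $H$ is written $L^2_\cF(0,T;H)$.

We study the equation of Baroun, Boulite, Elgrou and Oukdach \cite{BBEO}, with zero nominal initial state:
\begin{equation}\label{main}
\begin{cases}
dy-\Delta y\,dt=(\xi_1+a_1y+\chi_{G_0}u)\,dt+(a_2y+v_1)\,dW(t)&\text{in }Q,\\
dy_\Gamma-\Delta_\Gamma y_\Gamma\,dt+\partial_\nu y\,dt=(\xi_2+b_1y_\Gamma)\,dt+(b_2y_\Gamma+v_2)\,dW(t)&\text{on }\Sigma,\\
y_\Gamma=y|_\Gamma&\text{on }\Sigma,\\
(y,y_\Gamma)|_{t=0}=(\tau_1\widehat y_0,\tau_2\widehat y_{0,\Gamma})&\text{in }G\times\Gamma.
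\end{cases}
\end{equation}
The source $\xi=(\xi_1,\xi_2)\in L^2_\cF(0,T;\LL)$ is given, whereas $(\widehat y_0,\widehat y_{0,\Gamma})\in\LL$ and $\tau_1,\tau_2\in\R$ are unknown. The controls are $u\in L^2_\cF(0,T;L^2(G_0))$ and $v=(v_1,v_2)\in L^2_\cF(0,T;\LL)$. Throughout the paper, the coefficients are \emph{deterministic, independent of time and smooth}:
\[
a_1,a_2\in C^\infty(\overline G),\qquad b_1,b_2\in C^\infty(\Gamma).
\]
The energy of a solution is the random variable
\[
J=\frac12\int_0^T\!\!\int_\cO|y|^2\,dx\,dt+\frac12\int_0^T\!\!\int_{\cO_\Gamma}|y_\Gamma|^2\,d\sigma\,dt.
\]
The functional insensitized in \cite{BBEO} is $\E J$.

\begin{df}
The controls $(u,v)$ insensitize $J$ almost surely if, for every $(\widehat y_0,\widehat y_{0,\Gamma})\in\LL$,
\begin{equation}\label{as}
\frac{\partial J}{\partial\tau_1}\bigg|_{\tau_1=\tau_2=0}=\frac{\partial J}{\partial\tau_2}\bigg|_{\tau_1=\tau_2=0}=0,\qquad\mathbb P\text{-a.s.}
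\end{equation}
\end{df}

The derivatives in \eqref{as} depend on the whole Brownian path, and the controls must cancel them without knowing its future. Our first result gives conditions under which they can.

\begin{thm}\label{suff}
Assume that
\begin{equation}\label{S}
\partial\cO\cap G\subset G_0,\qquad \cO_\Gamma=\Gamma_\cO,\qquad b_2=a_2\ \text{ on }\Gamma_\cO.
\end{equation}
There are constants $M,C>0$ with the following property. For every $\xi\in L^2_\cF(0,T;\LL)$ with $e^{M/t}\,\E\xi\in L^2(0,T;\LL)$, there are controls $(u,v)$ which insensitize $J$ almost surely and satisfy
\begin{equation}\label{cost}
|u|_{L^2_\cF(0,T;L^2(G_0))}+|v|_{L^2_\cF(0,T;\LL)}\leq C\Big(|\xi|_{L^2_\cF(0,T;\LL)}+\big|e^{M/t}\,\E\xi\big|_{L^2(0,T;\LL)}\Big).
\end{equation}
\end{thm}

The second result gives necessary conditions. Let $|\cdot|_m$ be the norm of $H^m(Q)\times H^m(\Sigma)$. Let $\mathcal X$ be the Fr\'echet space of adapted sources which vanish for $t\leq T/2$ and satisfy $\E|\xi|_m^2<\infty$ for every $m$. These sources are smooth, and they meet the hypothesis of Theorem \ref{suff} for every $M$.

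\begin{thm}\label{nec}
Assume that, for every $\xi\in\mathcal X$, some controls insensitize $J$ almost surely. Then
\begin{equation}\label{N}
\partial\cO\cap G\subset\overline{G_0},\qquad \cO_\Gamma\subset\Gamma_\cO,\qquad b_2=a_2\ \text{ on }\Gamma_\cO.
\end{equation}
\end{thm}

The two theorems combine into a characterization.

\begin{cor}\label{iff}
Let $\cO_\Gamma=\Gamma_\cO$ and $\partial\cO\cap\partial G_0=\emptyset$. The conclusion of Theorem \ref{suff} holds if and only if $G_0$ contains the interface and $b_2=a_2$ on $\cO_\Gamma$. In particular, for the total energy $(\cO=G$, $\cO_\Gamma=\Gamma)$ and any nonempty open $G_0\Subset G$, it holds if and only if
\[
b_2=a_2|_\Gamma.
\]
\end{cor}

Insensitizing controls go back to Lions \cite{Lions}. For the heat equation, the approximate problem was treated in \cite{BF} and the exact one in \cite{dT}. The papers \cite{dT,dTZ} also explain why the initial state has to be restricted. Deterministic equations with dynamic boundary conditions are considered in \cite{SCM,ZYG}.

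Stochastic equations with static boundary conditions are studied in \cite{Liu,LY,YS}, and coupled systems with gradient observations in \cite{BER}. The closest work is \cite{BBEO}, where $\E J$ is insensitized for bounded adapted coefficients, $G_0\cap\cO\neq\emptyset$ and $e^{M/t}\xi\in L^2_\cF(0,T;\LL)$. Anisotropic equations with general dynamic boundary conditions are treated in \cite{BEMR}. As far as we know, all the stochastic results concern an expectation, and \eqref{as} has not been considered before.

The following remarks explain the scope of the results.

\begin{rmk}
Under \eqref{as}, the change of $J$ is a nonnegative quadratic form in $(\tau_1,\tau_2)$ on almost every path. Hence one pair of controls insensitizes $\E\varphi(J)$ for all Lipschitz functions $\varphi$ at once. Under \eqref{S} and our assumptions on the coefficients, Theorem \ref{suff} thus strengthens \cite[Theorem 1.1]{BBEO}. It also requires the exponential weight only for the mean of the source.
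\end{rmk}

\begin{rmk}
By \cite{BBEO}, none of the conditions \eqref{N} is needed for $\E J$ when $G_0\cap\cO\neq\emptyset$. For example, take the total energy and constants $a_2\neq b_2$, however close. For every $\xi\in\mathcal X$ the expected energy can be insensitized, but for some $\xi\in\mathcal X$ the energy itself cannot. This obstruction remains for suitable rough deterministic sources, even if $u$ acts on all of $G$ (Proposition \ref{rough}).
\end{rmk}

\begin{rmk}
In \cite[Remark 1.3]{BBEO} it is asked whether $v_1$ and $v_2$ can be removed. For the almost sure problem they cannot both be removed when $\cO\not\subset\overline{G_0}$ (Proposition \ref{nov}).
\end{rmk}

\begin{rmk}\label{gap}
Two cases lie between \eqref{S} and \eqref{N} and are not decided here. In the first, the interface lies in $\overline{G_0}$ and touches $\partial G_0$. In the second, $\cO_\Gamma$ is a proper subset of $\Gamma_\cO$.
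\end{rmk}

Section \ref{s2} sets up the equations and shows that the stochastic flow has dense range. Section \ref{s3} turns \eqref{as} into a constraint on a forward-backward cascade. Section \ref{s4} contains the deterministic tools. The theorems are proved in Section \ref{s5}, and Section \ref{s6} lists open questions.

\section{Functional setting and the stochastic flow}\label{s2}

From now on, a bulk-surface pair is denoted by a single letter, and a function on $\overline G$ is identified with the pair of its restrictions. We write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $\LL$, and we set
\begin{gather*}
\HH^k=\{y\in H^k(G)\times H^k(\Gamma):\ y_\Gamma=y|_\Gamma\},\qquad k\geq1,\\
\HH^{1,2}(s,t)=H^1(s,t;\LL)\cap L^2(s,t;\HH^2).
\end{gather*}
The operator
\[
Ay=(y-\Delta y,\ y_\Gamma-\Delta_\Gamma y_\Gamma+\partial_\nu y),\qquad D(A)=\HH^2,
\]
is self-adjoint, with $A\geq I$ and $D(A^{1/2})=\HH^1$; see \cite{MMS}. Its quadratic form is the restriction to $\HH^1$ of the squared norm of $H^1(G)\times H^1(\Gamma)$. The min-max principle and Weyl's law on $G$ and on $\Gamma$ therefore show that its eigenvalues satisfy $\mu_j\geq cj^{2/N}$. Hence
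\begin{equation}\label{weyl}
\operatorname{tr}e^{-\ell A}\leq C\ell^{-N/2},\qquad\ell>0.
\end{equation}
Applying alternately the regularity theory of $\Delta_\Gamma$ and that of the Dirichlet problem in $G$, we also have
\begin{equation}\label{ell}
|y|_{\HH^{k+2}}\leq C_k|Ay|_{H^k(G)\times H^k(\Gamma)},\qquad k\geq0.
\end{equation}

Let $V$, $B$ and $\cP$ be the operators of multiplication by $(1+a_1,1+b_1)$, $(a_2,b_2)$ and $(\chi_\cO,\chi_{\cO_\Gamma})$, respectively. Put
\[
L=A-V,\qquad \tL=L+B^2.
\]
Both operators are self-adjoint and bounded below, with domain $\HH^2$. So the associated heat equations, with zero initial value and square-integrable right-hand side, have solutions in $\HH^{1,2}$. Notice that $B$ preserves $\HH^1$ and $\HH^2$ exactly when $b_2=a_2|_\Gamma$.

We shall use three equations, in which $u$ is extended by zero:
\begin{align}
dy+Ly\,dt&=(\xi+u)\,dt+(By+v)\,dW,&y(0)&=0,\label{Y}\\
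dz-Lz\,dt&=-(BZ+\cP y)\,dt+Z\,dW,&z(T)&=0,\label{Z}\\
dq^g+Lq^g\,dt&=Bq^g\,dW,&q^g(0)&=g\in\LL.\label{q}
\end{align}
By \cite[Theorems 2.1 and 2.2]{BBEM}, they have unique solutions
\[
y,z,q^g\in L^2_\cF(\Omega;C([0,T];\LL))\cap L^2_\cF(0,T;\HH^1),\qquad Z\in L^2_\cF(0,T;\LL),
\]
which depend continuously on the data.

We need the vectors $q^g(t)$ to be dense in $\LL$ on almost every path. For Dirichlet conditions and regular noise coefficients, Barbu and R\"ockner \cite{BR} prove a statement of this kind by an exponential change of unknown. Here that change is multiplication by $e^{-BW(t)}$, which does not preserve $\HH^1$ if $b_2\neq a_2|_\Gamma$. We instead construct the flow in Schatten classes, as Goldys and Peszat do in \cite{GP}, and use a discrete form of the logarithmic convexity method of \cite{AN}.

\begin{lm}\label{dense}
Let $t\in(0,T]$. There is a random bounded operator $U(t,0)$ on $\LL$ such that $q^g(t)=U(t,0)g$ a.s.\ for every $g$. Almost surely, its range is dense.
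\end{lm}

\begin{proof}
\emph{Step 1: the flow over a short interval.} Let $p\geq2N$ be an even integer, let $\|\cdot\|_p$ be the Schatten norm, and put $\nn{X}=(\E\|X\|_p^4)^{1/4}$. By H\"older's inequality, the second derivative of $\operatorname{tr}(X^*X)^{p/2}$ in the direction $Y$ is at most $p(p-1)\|X\|_p^{p-2}\|Y\|_p^2$. Since $4/p\leq1$, that of $\|X\|_p^4$ is at most $4(p-1)\|X\|_p^2\|Y\|_p^2$ (compare \cite{BCL}). It\^o's formula and the Cauchy--Schwarz inequality then give
\[
\Big[\!\!\Big[\int X\,dW\Big]\!\!\Big]_p^2\leq(p-1)\int\nn{X(r)}^2\,dr
\]
for adapted matrix-valued step processes. The inequality extends by density to adapted processes with values in the Schatten class.

By \eqref{weyl}, $\|e^{-\ell A}\|_p^2\leq C\ell^{-N/p}$, which is integrable at $0$. Picard iteration therefore solves
\[
U(s+\ell,s)=e^{-\ell A}+\int_s^{s+\ell}e^{-(s+\ell-r)A}\big(VU(r,s)\,dr+BU(r,s)\,dW(r)\big).
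\]
The integral term $R(\ell)$ satisfies $\nn{R(\ell)}^2\leq Cp\int_0^\ell\big(r^{-N/p}+\nn{R(r)}^2\big)dr$, with $C$ independent of $p$. By Gronwall's lemma,
\begin{equation}\label{short}
\nn{U(s+\ell,s)-e^{-\ell A}}^2\leq Cp\,e^{Cp\ell}\,\ell^{1-N/p}.
\end{equation}
By uniqueness for \eqref{q}, $U$ does not depend on $p$, $q^g(t)=U(t,0)g$, and $U(s_3,s_2)U(s_2,s_1)=U(s_3,s_1)$ a.s.\ for $s_1<s_2<s_3$.

Put $\ell_k=2^{-k}t$ and $S_k=e^{-\ell_kA}$. For $1\leq j\leq2^k$, let $\varepsilon_{k,j}$ be the operator norm of $U(j\ell_k,(j-1)\ell_k)-S_k$. For fixed $k$ these variables are independent, and \eqref{short} with $p=2Nk$ gives $(\E\varepsilon_{k,j}^4)^{1/2}\leq C_0k2^{-k}$. Kolmogorov's inequality yields
\[
\mathbb P\Big(\max_n\Big|\sum_{j\leq n}(\varepsilon_{k,j}^2-\E\varepsilon_{k,j}^2)\Big|>\frac1{2k}\Big)\leq4C_0^2k^42^{-k}.
\]
By the Borel--Cantelli lemma, almost surely, for all large $k$ and every set $I$ of consecutive indices,
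\begin{equation}\label{sum}
\sum_{j\in I}\varepsilon_{k,j}^2\leq C_0k2^{-k}\,\#I+\frac1k.
\end{equation}
In particular, $\max_j\varepsilon_{k,j}\leq10^{-3}$ for all large $k$.

\emph{Step 2: one time step.} For $x\neq0$ set $\rho_k(x)=\langle S_kx,x\rangle/|x|^2$. Suppose that $|x|=1$, $\rho=\rho_k(x)\geq1/2$, and $x'=S_kx+r$ with $|r|\leq\varepsilon\leq10^{-3}$. Write $d=S_kx-\rho x$, so that $x'=\rho x+d+r$ and $|x'|\geq\rho-\varepsilon>0$. As $S_k\geq0$,
\[
\langle(S_k-\rho)x',x'\rangle\geq2\rho\langle d,d+r\rangle-\rho|d+r|^2=\rho(|d|^2-|r|^2).
\]
It follows that
\begin{equation}\label{drop}
\rho_k(x')\geq\rho_k(x)-3\varepsilon^2.
\end{equation}
If $\rho_k(x')<1/2$, the same inequality forces $|d|\leq\varepsilon$. Since $S_{k+1}=S_k^{1/2}$, we then have $|(S_{k+1}-\sqrt\rho)x|\leq2\varepsilon$ and $|(S_{k+1}-\sqrt\rho)x'|\leq4\varepsilon$. Thus
\begin{equation}\label{reset}
\rho_k(x')<\tfrac12\quad\Longrightarrow\quad\rho_{k+1}(x')\geq\sqrt\rho-9\varepsilon\geq\tfrac23.
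\end{equation}

\emph{Step 3: injectivity of the adjoint.} Fix a path on which \eqref{sum} holds for large $k$ and the flow property holds at all dyadic multiples of $t$. Let $x_0\neq0$, and put $x(\theta)=U(t,(1-\theta)t)^*x_0$ for dyadic $\theta\in[0,1]$. We must show that $x(1)\neq0$.

Start at $\theta=0$ and at a level $k\geq36$ so large that $\rho_k(x_0)\geq2/3$ and the bounds of Step 1 hold from this level on. Advance $\theta$ by steps of length $2^{-k}$, until either $\theta=1$ or $\rho_k(x(\theta))<1/2$. By Step 2, all the vectors encountered are nonzero. If $\theta<1$, pass to level $k+1$, where the quotient is at least $2/3$ by \eqref{reset}, and repeat.

During a level which ends before $\theta=1$, the quotient loses at least $1/6$. By \eqref{drop} and \eqref{sum}, the distance $\theta_k$ covered at that level satisfies $C_0k\theta_k+1/k\geq1/18$. Hence $\theta_k\geq1/(36C_0k)$. The harmonic series diverges, so we reach $\theta=1$ after finitely many levels, and $x(1)\neq0$.
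\end{proof}

\section{Reduction of the almost sure insensitizing problem}\label{s3}

By \cite[Proposition 3.1]{BBEO}, the expectation $\E J$ is insensitized exactly when $z(0)=0$. The almost sure problem also prescribes the martingale part of $z$.

\begin{prop}\label{red}
The controls $(u,v)$ insensitize $J$ almost surely if and only if the solution of \eqref{Y}--\eqref{Z} satisfies $z(0)=0$ and $Z=-Bz$, that is,
\begin{equation}\label{closed}
dz=(\tL z-\cP y)\,dt-Bz\,dW,\qquad z(0)=z(T)=0.
\end{equation}
In this case,
\begin{equation}\label{trace}
(b_2-a_2|_\Gamma)\,z_\Gamma=0\quad\text{a.e. on }\Sigma,\quad\mathbb P\text{-a.s.}
\end{equation}
\end{prop}

\begin{proof}
The solution of \eqref{main} is $y+q^g$ with $g=(\tau_1\widehat y_0,\tau_2\widehat y_{0,\Gamma})$. So \eqref{as} means that $\int_0^T\langle\cP y,q^g\rangle\,dt=0$ a.s.\ for every $g\in\LL$. It\^o's formula for $\langle z,q^g\rangle$ gives
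\begin{equation}\label{ito}
\int_0^T\langle\cP y,q^g\rangle\,dt=\langle z(0),g\rangle+\int_0^T\langle Z+Bz,q^g\rangle\,dW.
\end{equation}
This proves sufficiency.

Conversely, suppose that the left-hand side of \eqref{ito} vanishes for all $g$. The vector $z(0)$ is deterministic, and the stochastic integral is a martingale by the Burkholder--Davis--Gundy inequality. Hence $z(0)=0$, and the integrand vanishes $dt\otimes\mathbb P$-a.e. Let $g$ run through a countable dense set. For almost every $t$, the vector $Z(t)+Bz(t)$ is then a.s.\ orthogonal to the range of $U(t,0)$. By Lemma \ref{dense}, it is zero.

To prove \eqref{trace}, write \eqref{Z} as $dz=(Az+F)\,dt+Z\,dW$, with $F\in L^2_\cF(0,T;\LL)$. In an orthonormal eigenbasis of $A$, It\^o's formula for $\mu_jz_j^2$ gives
\[
\mu_j\,\E\int_0^TZ_j^2\,dt\leq\E\int_0^T(-2\mu_j^2z_j^2-2\mu_jz_jF_j)\,dt\leq\frac12\,\E\int_0^TF_j^2\,dt.
\]
Thus $Z\in L^2_\cF(0,T;\HH^1)$, and both $z$ and $Bz=-Z$ take values in $\HH^1$. Therefore $b_2z_\Gamma=(a_2z)|_\Gamma=a_2|_\Gamma\,z_\Gamma$.
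\end{proof}

We have not yet used that $G_0\Subset G$. The constraint \eqref{trace} already produces explicit sources which cannot be insensitized.

\begin{prop}\label{rough}
Allow $G_0$ to be any open subset of $G$. Let $\gamma\subset\cO_\Gamma$ be an open set on which $b_2-a_2$ does not vanish, and let $\varphi\in C_c^\infty(\gamma)$. If some controls insensitize $J$ almost surely, then $t\mapsto\E\int_\Gamma\xi_2\varphi\,d\sigma$ belongs to $H^{1/4}(0,T_1)$ for every $T_1<T$.
\end{prop}

\begin{proof}
The mean $\bar y=\E y$ belongs to $\HH^{1,2}(0,T)$. By \eqref{closed}, $\bar z=\E z$ solves $-\bar z'+\tL\bar z=\cP\bar y\in H^1(0,T;\LL)$. Hence $\bar z,\bar z'\in\HH^{1,2}(0,T_1)$. The normal derivative of an element of this space lies in $H^{1/4}(0,T_1;L^2(\Gamma))$; see \cite[Chapter 4, Theorem 2.1]{LM}.

By \eqref{trace}, $\bar z_\Gamma=0$ on $\gamma$, and the surface equation for $\bar z$ reduces there to $\bar y_\Gamma=\partial_\nu\bar z$. Thus $\bar y_\Gamma\in H^{5/4}(0,T_1;L^2(\gamma))$. The conclusion follows from
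\[
\E\int_\Gamma\xi_2\varphi\,d\sigma=\int_\Gamma\big(\bar y_\Gamma'\varphi-\bar y_\Gamma(\Delta_\Gamma\varphi+b_1\varphi)+\varphi\,\partial_\nu\bar y\big)\,d\sigma.\qedhere
\]
\end{proof}

\section{The deterministic cascade and the needed Carleman estimate}\label{s4}

Both theorems will be obtained from the deterministic systems
\begin{equation}\label{D}
y'+Ly=f+u,\qquad-z'+\tL z=\cP y\quad\text{in }(s,T),\qquad z(T)=0,
\end{equation}
where $0\leq s<T$, $y(s)\in\LL$, $f\in L^2(s,T;\LL)$ and $u\in L^2(s,T;L^2(G_0))$. System \eqref{D} describes the response to the Brownian increment at time $s$. The diffusion control chooses $y(s)$, and \eqref{closed} prescribes $z(s)$. Below, $|\cdot|_{L^2}$ denotes a space-time norm, and $[\Delta,\eta]w=\Delta(\eta w)-\eta\Delta w$.

\subsection{Controls for the system \eqref{D}}

We use the following known result. Let $G_1\Subset G$ be open and nonempty. For $0<\ell\leq T$, every $g\in\LL$ can be steered to zero in time $\ell$ along $Y'+\tL Y=k$, by a control $k$ supported in $G_1$ with $|k|_{L^2}\leq Ce^{C/\ell}|g|$. Null controllability is proved in \cite{MMS}; see \cite[Sections 3 and 4]{BCMO} for the dependence on $\ell$. We regularize these controls by a cut-off argument of the kind used in \cite{BGP}.

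\begin{lm}\label{null}
There are $C,M_0>0$ and, for $0<\ell\leq T$, linear maps $\mathcal N_\ell:\LL\to\HH^{1,2}(0,\ell)$ of norm at most $Ce^{M_0/\ell}$, such that $\mathcal N_\ell g$ has compact support in $(0,\ell)\times G_0$ and
\[
\int_0^\ell e^{-t\tL}(\mathcal N_\ell g)(t)\,dt=-e^{-\ell\tL}g.
\]
\end{lm}

\begin{proof}
Take $G_1\Subset G_0$ and $\eta\in C_c^\infty(G_0)$ equal to $1$ near $\overline{G_1}$. Let $Y_0(t)=e^{-t\tL}g$. Let $Y_1$ coincide with $Y_0$ up to time $\ell/3$, be steered to zero at time $2\ell/3$ by the control of least norm in $G_1$, and vanish afterwards. Fix a smooth function equal to $1$ on $[0,1/3]$ and to $0$ on $[2/3,1]$, and let $\vartheta(t)$ be its value at $t/\ell$.

The function $Y=(1-\eta)Y_1+\eta\vartheta Y_0$ satisfies $Y(0)=g$, $Y(\ell)=0$ and
\[
Y'+\tL Y=k:=\eta\vartheta'Y_0+[\Delta,\eta](Y_1-\vartheta Y_0).
\]
The support of $k$ lies in $[\ell/3,2\ell/3]\times\operatorname{supp}\eta$. The functions $Y_0$ in $G$ and $Y_1$ in $G\setminus\overline{G_1}$ solve a homogeneous heat equation with a smooth potential. Interior estimates therefore bound $|k|_{\HH^{1,2}(0,\ell)}$ by a power of $1/\ell$ times $Ce^{C/\ell}|g|$. By Duhamel's formula, $(\mathcal N_\ell g)(t)=k(\ell-t)$ has the required properties.
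\end{proof}

For $0<\ell\leq T$, equip $\HH^2$ with the Hilbert norm $\|\zeta\|_\ell=(|A\zeta|^2+\ell^{-2}|\zeta|^2)^{1/2}$.

\begin{prop}\label{det}
Assume that $\cP=I$ and $b_2=a_2|_\Gamma$. There are $C,M>0$, independent of $s$, such that the following hold.
\begin{enumerate}[(i)]
\item Every solution of \eqref{D} satisfies $\|z(t)\|_{T-t}\leq C(|y(s)|+|f|_{L^2}+|u|_{L^2})$ for $s\leq t<T$.
\item If $s=0$ and $e^{M/t}f\in L^2(0,T;\LL)$, there is a solution $(y,z,u)$ with $y(0)=z(0)=0$ and $|u|_{L^2}\leq C|e^{M/t}f|_{L^2}$.
\item For every $s$, $f$ and $\zeta\in\HH^2$, there is a solution $(y,z,u)$ with
\[
z(s)=\zeta,\qquad|y(s)|+|u|_{L^2}\leq C\big(\|\zeta\|_{T-s}+|f|_{L^2}\big).
\]
It depends linearly on $(\zeta,f)$ and measurably on $s$.
\end{enumerate}
\end{prop}

\begin{proof}
Define
\[
K(\ell)=\int_0^\ell e^{-r\tL}e^{-rL}\,dr,\qquad K_0(\ell)=\int_0^\ell e^{-2rL}\,dr.
\]
For $\mu$ in the spectrum of $L$ and $\ell\leq T$, the number $\int_0^\ell e^{-2r\mu}dr$ is comparable to $(|\mu|+1/\ell)^{-1}$. So $K_0(\ell)$ is an isomorphism from $\LL$ onto $(\HH^2,\|\cdot\|_\ell)$, uniformly in $\ell$.

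Because $b_2=a_2|_\Gamma$, the operator $B^2$ is bounded on $\HH^2$. By Duhamel's formula, $e^{-r\tL}-e^{-rL}$ has norm at most $Cr$ on both $\LL$ and $\HH^2$. Moreover, $e^{-rL}:\LL\to\HH^2$ has norm at most $C/r$. It follows that
\[
\|(K(\ell)-K_0(\ell))g\|_\ell\leq C\ell|g|.
\]
Hence $\|K(\ell)g\|_\ell\leq C|g|$ for all $\ell\leq T$. There is also $\ell_0\in(0,T)$ such that $K(\ell)$ is an isomorphism onto $(\HH^2,\|\cdot\|_\ell)$, uniformly for $\ell\leq\ell_0$. Finally, if $y'+Ly=F$, Fubini's theorem gives
\begin{equation}\label{rep}
\int_t^{t+\ell}e^{-(r-t)\tL}y(r)\,dr=K(\ell)y(t)+\int_t^{t+\ell}e^{-(r-t)\tL}K(t+\ell-r)F(r)\,dr.
\end{equation}
The last integral has $\|\cdot\|_\ell$-norm at most $C|F|_{L^2}$.

(i) For $\ell=T-t$, the left-hand side of \eqref{rep} is $z(t)$.

(ii) Let $y_1'+Ly_1=f$ and $y_1(0)=0$. With $t_k=2^{-k}T$, write
\[
\int_0^Te^{-t\tL}y_1\,dt=\sum_{k\geq1}e^{-t_k\tL}g_k,\qquad g_k=\int_{t_k}^{2t_k}e^{-(t-t_k)\tL}y_1\,dt.
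\]
We have $|g_k|\leq Ce^{-M/(2t_k)}|e^{M/t}f|_{L^2}$. As in the source term method of \cite{LTT}, this decay pays for the cost of fast controls. For $M=4M_0$, the series $w=\sum_k\mathcal N_{t_k}g_k$, with terms extended by zero, converges in $\HH^{1,2}(0,T)$. Take $y=y_1+w$ and $u=w'+Lw$.

(iii) Let $\ell=\min(\ell_0,T-s)$, so that $\|\zeta\|_\ell\leq C\|\zeta\|_{T-s}$. By \eqref{rep}, exactly one solution of $y_1'+Ly_1=f$ on $(s,T)$ satisfies $\int_s^{s+\ell}e^{-(r-s)\tL}y_1\,dr=\zeta$, and $y_1(s)$ obeys the required bound. If $s+\ell=T$, take $y=y_1$ and $u=0$. Otherwise, set
\[
g=\int_{s+\ell_0}^Te^{-(r-s-\ell_0)\tL}y_1\,dr,\qquad w(t)=(\mathcal N_{\ell_0}g)(t-s),
\]
and take $y=y_1+w$, $u=w'+Lw$. Then $z(s)=\zeta+e^{-\ell_0\tL}g-e^{-\ell_0\tL}g=\zeta$. These formulas are linear in $(\zeta,f)$ and strongly measurable in $s$.
\end{proof}

\subsection{Carleman estimate in an unobserved ball}

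The next lemma says that a backward caloric function which vanishes at $t=0$ is very small at distances much larger than $t$ from the boundary of a ball. What matters is that this scale is finer than the parabolic scale $\sqrt t$. The proof is the commutator argument for Gaussian weights from \cite{ESS}. A weight of the same form is used in one dimension in \cite{DE}.

\begin{lm}\label{carl}
Let $D$ be the open ball with center $x_c$ and radius $R$, and let $\mathcal Z=H^1(0,T';L^2(D))\cap L^2(0,T';H^2(D))$. If $z\in\mathcal Z$, $z(0)=z(T')=0$ and $|z_t+\Delta z|\leq C_1|z|$ pointwise, then
\[
\int_0^{T'}\!\!\int_D\exp\Big(\frac{R^2-|x-x_c|^2}{4t}\Big)|z|^2\,dx\,dt\leq C|z|_{\mathcal Z}^2,
\]
where $C$ depends only on $N$, $R$, $T'$ and $C_1$.
\end{lm}

\begin{proof}
Take $x_c=0$. Extend $z(t)$ to a compactly supported function on $\R^N$, by a fixed extension operator which is bounded in $L^2$ and in $H^2$. For $0<\varepsilon<1$, put $s=t+\varepsilon$, $\theta=\exp((R^2-|x|^2)/(8s))$ and $w=\theta z$. Then $\theta(z_t+\Delta z)=\mathcal Aw+\mathcal Sw$, where
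\[
\mathcal A=\partial_t+\frac{x\cdot\nabla}{2s}+\frac N{4s},\qquad s\mathcal S=s\Delta-\frac{|x|^2}{16s}+\frac{R^2}{8s}.
\]
The operator $s\mathcal S$ is symmetric. The operator $\mathcal A$ is skew-symmetric and commutes with $s\Delta$ and with $|x|^2/s$. Thus $[s\mathcal S,\mathcal A]=R^2/(8s^2)$, and
\[
\int_0^{T'}\!\!\int_{\R^N}s\,\theta^2|z_t+\Delta z|^2\geq2\operatorname{Re}\int_0^{T'}\!\!\int_{\R^N}\mathcal Aw\,\overline{s\mathcal Sw}=\frac{R^2}8\int_0^{T'}\!\!\int_{\R^N}s^{-2}\theta^2|z|^2.
\]
This holds for test functions, and for our $z$ by density, since $z(0)=z(T')=0$.

Outside $D$ we have $\theta\leq1$, so this region contributes at most $C|z|^2_{\mathcal Z}$ to the left-hand side. In $D$, the integrand is at most $C_1^2s\theta^2|z|^2$. It is absorbed by the right-hand side where $16C_1^2s^3\leq R^2$, and elsewhere $\theta$ is bounded independently of $\varepsilon$. We conclude by letting $\varepsilon\to0$.
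\end{proof}

\section{Main results: Proofs of Theorems \ref{suff} and \ref{nec}}\label{s5}

\begin{proof}[Proof of Theorem \ref{suff}]
\emph{Step 1: the total energy.} Suppose first that $\cP=I$ and $b_2=a_2|_\Gamma$. Take $M$ from Proposition \ref{det}, and let $\mathcal M$ be the sum of the two norms on the right of \eqref{cost}. Apply the martingale representation theorem to $\xi$, viewed as a random element of $L^2(0,T;\LL)$. Since $\xi$ is adapted, we obtain
\[
\xi(t)=\E\xi(t)+\int_0^t\xi^s(t)\,dW(s),\qquad\E\int_0^T|\xi^s|^2_{L^2(s,T;\LL)}\,ds\leq\mathcal M^2,
\]
where $\xi^s$ is $\cF_s$-measurable.

Let $(y^*,z^*,u^*)$ be given by Proposition \ref{det}(ii) for $f=\E\xi$. Given an adapted $\HH^2$-valued process $z$, let $(y^s,z^s,u^s)$ be given by Proposition \ref{det}(iii) for $f=\xi^s$ and $\zeta=-Bz(s)$. This triple is $\cF_s$-measurable. We look for a fixed point of
\[
(\mathcal Tz)(t)=z^*(t)+\int_0^tz^s(t)\,dW(s).
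\]
The operator $B$ is bounded for the norms $\|\cdot\|_\ell$, uniformly in $\ell$. It\^o's isometry and Proposition \ref{det} give
\[
\E\|(\mathcal Tz)(t)\|_{T-t}^2\leq C\mathcal M^2+C\int_0^t\E\|z(s)\|_{T-s}^2\,ds.
\]
Differences satisfy the same estimate without $\mathcal M$. Hence $\mathcal T$ is a contraction for the norm $(\E\int_0^Te^{-\beta t}\|z(t)\|^2_{T-t}\,dt)^{1/2}$ when $\beta$ is large. Let $z$ be its fixed point, and set
\begin{equation}\label{super}
(y,u)(t)=(y^*,u^*)(t)+\int_0^t(y^s,u^s)(t)\,dW(s),\qquad v(t)=y^t(t)-By(t).
\end{equation}
These processes are adapted, and It\^o's isometry gives \eqref{cost}. Inserting \eqref{D} and using the stochastic Fubini theorem, we find
\begin{align*}
y(t)&=\int_0^te^{-(t-r)L}(\xi+u)(r)\,dr+\int_0^te^{-(t-s)L}y^s(s)\,dW(s),\\
z(t)&=\int_0^t(\tL z-\cP y)(r)\,dr+\int_0^tz^s(s)\,dW(s).
\end{align*}
Here $y^s(s)=By(s)+v(s)$ and $z^s(s)=-Bz(s)$. Also $z(T)=0$, because $z^*(T)=z^s(T)=0$. Thus \eqref{Y} and \eqref{closed} hold, and Proposition \ref{red} applies.

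\emph{Step 2: localization.} Now assume only \eqref{S}. Put $F_1=\overline\cO$ and $F_2=\overline{G\setminus\cO}$. Every point of $\Gamma$ has a neighborhood whose intersection with $G$ is connected and misses the interface. This intersection lies either in $\cO$ or in its complement. Hence $F_1\cap F_2=\partial\cO\cap G\subset G_0$.

For $i=1,2$, choose $\eta_i\in C^\infty(\overline G)$ equal to $1$ near $F_i\setminus G_0$ and to $0$ near $F_{3-i}$. Their gradients have compact support in $G_0$, and $\eta:=\eta_1+\eta_2$ equals $1$ outside $G_0$. Since $\cO_\Gamma=\Gamma_\cO$, the multiplier $\cP$ equals $1$ on $\operatorname{supp}\eta_1$ and $0$ on $\operatorname{supp}\eta_2$.

Carry out Step 1 with $I$ in place of $\cP$ and $a_2|_\Gamma$ in place of $b_2$. This change of $b_2$ does not affect $L$, and it does not affect $B$ or $\tL$ on $\operatorname{supp}\eta_1$. Replace each of the resulting triples $(y^*,z^*,u^*)$ and $(y^s,z^s,u^s)$, with source $f$, by
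\begin{gather*}
\check z=\eta_1z,\qquad\check y=\eta y-[\Delta,\eta_1]z,\\
\check u=\eta u+(\eta-1)f-[\Delta,\eta]y-(\partial_t+L)[\Delta,\eta_1]z.
\end{gather*}
Then $\check u$ vanishes outside $G_0$, and with the original operators
\[
\check y'+L\check y=f+\check u,\qquad-\check z'+\tL\check z=\eta_1y-[\Delta,\eta_1]z=\cP\check y.
\]
The function $[\Delta,\eta_1]z$ has compact support in $G$ and vanishes at time $T$. Its image under $-\partial_t+\tL$ involves only space derivatives of $y$ of order at most one and of $z$ of order at most two. By maximal regularity, its norm in $\HH^{1,2}(s,T)$ is at most $C|y|_{L^2(s,T;\HH^1)}$. Therefore
\[
|\check y(s)|+|\check u|_{L^2}\leq C(|y(s)|+|u|_{L^2}+|f|_{L^2}),
\]
uniformly in $s$. The new triples satisfy $\check y^*(0)=\check z^*(0)=0$ and $\check z^s(s)=-B\eta_1z(s)$, where $z$ is the fixed point. Superposing them as in \eqref{super} gives \eqref{cost}, \eqref{Y} and \eqref{closed}, with $\eta_1z$ as the backward state.
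\end{proof}

\begin{proof}[Proof of Theorem \ref{nec}]
\emph{Step 1: a deterministic consequence.} By Proposition \ref{red}, the triples $(\xi,u,v)$ with $\xi\in\mathcal X$ for which \eqref{as} holds form a closed linear subspace of a Fr\'echet space. By hypothesis, this subspace projects onto $\mathcal X$. The open mapping theorem provides $m$ and $C$ such that every $\xi\in\mathcal X$ has almost surely insensitizing controls of norm at most $C(\E|\xi|_m^2)^{1/2}$.

Let $t_0=T/2$, and let $f$ be a smooth deterministic source vanishing for $t\leq t_0$. Apply this bound to
\[
\xi=\Xi_\varepsilon f,\qquad\Xi_\varepsilon=\varepsilon^{-1/2}\big(W(t_0)-W(t_0-\varepsilon)\big),
\]
and let $(y,z,u)$ be the corresponding processes. Since $\Xi_\varepsilon$ is $\cF_{t_0}$-measurable and $\E\Xi_\varepsilon^2=1$, the triple $(y_\varepsilon,z_\varepsilon,u_\varepsilon)=\E[\Xi_\varepsilon(y,z,u)]$ solves \eqref{D} with $s=t_0$. It satisfies \eqref{trace}, and $|y_\varepsilon(t_0)|+|u_\varepsilon|_{L^2}\leq C|f|_m$. For $\varphi\in\HH^2$, equation \eqref{closed} gives
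\[
\langle z_\varepsilon(t_0),\varphi\rangle=\E\big[\Xi_\varepsilon\langle z(t_0)-z(t_0-\varepsilon),\varphi\rangle\big]=O(\varepsilon^{1/2}).
\]

Pass to a weak limit of $(y_\varepsilon(t_0),u_\varepsilon)$ as $\varepsilon\to0$, and translate $(t_0,T)$ to $(0,T')$. We conclude that, for every smooth $f$ vanishing near $t=0$, system \eqref{D} on $(0,T')$ has a solution with
\begin{equation}\label{P}
z(0)=0,\qquad(b_2-a_2|_\Gamma)z_\Gamma=0,\qquad|y|_{L^2}+|u|_{L^2}+|z|_{\HH^{1,2}(0,T')}\leq C|f|_m.
\end{equation}
By linearity we may take $f$ complex-valued. The inner product is then Hermitian.

\emph{Step 2: the response to an oscillating source.} Let $x_0\in\overline G\setminus\overline{G_0}$. For small $\delta>0$, set $\lambda=\delta^{-2}$ and $h=\delta^{3/2}$. We write $O(\delta^\infty)$ for a quantity which is $O(\delta^n)$ for every $n$. Let $\psi=\psi_\delta\in C^\infty(\overline G)\times C^\infty(\Gamma)$ be supported within distance $2\delta$ of $x_0$, with each of its Sobolev norms bounded by a power of $1/\delta$. Define
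\[
w=(\tL+i\lambda)^{-1}\psi,\qquad f(t)=\vartheta(t/h)\,e^{i\lambda t}(L+i\lambda)w,
\]
where $\vartheta$ is smooth, vanishes near $0$ and equals $1$ on $[1,\infty)$. By \eqref{ell}, each Sobolev norm of $w$ and $f$ is bounded by a power of $1/\delta$. Let $(y,z,u)$ be given by \eqref{P}.

Fix $\phi\in C_c^\infty(1,2)$ with integral $1$. For a function $X$ of time, put
\[
X_{[j]}=\frac1h\int\phi^{(j)}(t/h)\,e^{-i\lambda t}X(t)\,dt,\qquad j\geq0.
\]
We claim that
\begin{equation}\label{key}
|\cP w|^2=\langle z_{[0]},\psi\rangle+O(\delta^\infty).
\end{equation}

To see this, subtract the time-periodic response by setting
\[
\tilde y=y-e^{i\lambda t}w,\qquad\tilde z=z-e^{i\lambda t}(\tL-i\lambda)^{-1}\cP w.
\]
Integration by parts in time gives
\begin{equation}\label{rec}
(L+i\lambda)\tilde y_{[j]}=h^{-1}\tilde y_{[j+1]}+u_{[j]},\qquad(\tL-i\lambda)\tilde z_{[j]}=-h^{-1}\tilde z_{[j+1]}+\cP\tilde y_{[j]}.
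\end{equation}
By \eqref{P}, the norms of $\tilde y_{[j]}$, $\tilde z_{[j]}$ and $u_{[j]}$ are at most $C_j\delta^{-n_0}$, with $n_0$ independent of $j$.

We use an Agmon-type estimate with the weight $\varrho=\exp(-|x-x_0|/(2\delta))$. For $X\in\HH^2$, let $\mathcal E=\int_G\varrho^2|\nabla X|^2\,dx+\int_\Gamma\varrho^2|\nabla_\Gamma X_\Gamma|^2\,d\sigma$. Green's formula yields
\[
\big|\langle(L\pm i\lambda)X,\varrho^2X\rangle-(\mathcal E\pm i\lambda|\varrho X|^2)\big|\leq\delta^{-1}\mathcal E^{1/2}|\varrho X|+C|\varrho X|^2.
\]
The first term on the right is at most $(\mathcal E+\lambda|\varrho X|^2)/2$, whereas the modulus of $\mathcal E\pm i\lambda|\varrho X|^2$ is at least $(\mathcal E+\lambda|\varrho X|^2)/\sqrt2$. For small $\delta$, we obtain $|\varrho X|\leq C\delta^2|\varrho(L\pm i\lambda)X|$. The same holds for $\tL$.

Since $\varrho\leq e^{-c/\delta}$ on $G_0$, the first equation in \eqref{rec} gives
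\[
|\varrho\tilde y_{[j]}|\leq C\delta^{1/2}|\varrho\tilde y_{[j+1]}|+O(\delta^\infty).
\]
Iterating any fixed number of times shows that $|\varrho\tilde y_{[j]}|=O(\delta^\infty)$ for every $j$. The second equation then gives $|\varrho\tilde z_{[0]}|=O(\delta^\infty)$ in the same way. Finally, $\varrho\geq e^{-1}$ on the support of $\psi$, and $\langle(\tL-i\lambda)^{-1}\cP w,\psi\rangle=|\cP w|^2$. This proves \eqref{key}.

\emph{Step 3: the geometric conditions.} Suppose that one of the two inclusions in \eqref{N} fails. Then there are an open ball $D\subset G\setminus\cO$ and a point $x_0\in\partial D\setminus\overline{G_0}$ such that
\begin{enumerate}[(a)]
\item either $x_0\in G$ is the vertex of an open truncated cone contained in $\cO$,
\item or $x_0\in\cO_\Gamma$.
\end{enumerate}
If the first inclusion fails, center $D$ at a point of $G\setminus\overline\cO$ very close to an interface point outside $\overline{G_0}$, and let it grow until it touches $\overline\cO$. The Lipschitz property gives (a). If the second fails, take a small interior tangent ball at a point of $\cO_\Gamma\setminus\overline\cO$.

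Let $x_c$ and $R$ be the center and radius of $D$, and let $n=(x_c-x_0)/R$. Choose a nonzero smooth $\psi^0\geq0$ supported in $\{|x-n|<1/2\}$. Apply Step 2 with
\[
\psi=\big(\delta^{-2}\psi^0((x-x_0)/\delta),\ 0\big).
\]
In $D$ we have $z_t+\Delta z=(a_2^2-a_1)z$, so Lemma \ref{carl} applies. On the support of $\psi$, $R^2-|x-x_c|^2\geq R\delta/2$. For $t\leq2h$, the weight of the lemma is therefore at least $\exp(R\delta^{-1/2}/16)$ there. Hence $\langle z_{[0]},\psi\rangle=O(\delta^\infty)$, and \eqref{key} gives $|\cP w|=O(\delta^\infty)$.

On the other hand, $|w|\leq\delta^2|\psi|\leq C\delta^{N/2}$. Extend the bulk component of $w$ by zero outside $G$. The functions $w(x_0+\delta x)$ are bounded in $L^2(\R^N)$; let $X$ be a weak limit along a sequence $\delta\to0$. For real $\varphi\in C_c^\infty(\R^N)$, the function $\varphi_\delta=\varphi((\cdot-x_0)/\delta)$ belongs to $\HH^2$, and
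\begin{equation}\label{test}
\langle w,(\tL-i\lambda)\varphi_\delta\rangle=\langle\psi,\varphi_\delta\rangle.
\end{equation}
The integral over $\Gamma$ in \eqref{test} vanishes in case (a), and it is $O(\delta^\infty)$ in case (b). Multiplying by $\delta^{2-N}$ and passing to the limit, we get
\[
(-\Delta+i)X=\psi^0\quad\text{in }\R^N.
\]

The function $X$ vanishes on an infinite open cone in case (a), and on a half-space in case (b). It is real-analytic on the connected set $\{|x-n|>1/2\}$, so it has compact support. Testing the equation with $e^{\kappa x_1}$, $\kappa=e^{i\pi/4}$, gives $\int\psi^0e^{\kappa x_1}dx=0$. This is impossible, because $\psi^0\geq0$ and the argument of $e^{\kappa x_1}$ varies by less than $1$ on its support.

\emph{Step 4: the condition on the noise.} Suppose that $b_2(x_0)\neq a_2(x_0)$ at some $x_0\in\Gamma_\cO$. By Step 3, the interface stays away from $\Gamma$. So $\cO$ contains all points of $G$ close to $x_0$.

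Take a real $\varphi\in C_c^\infty(\{|x|<1\})$ with $\varphi(0)=1$, and apply Step 2 with $\psi=(0,\varphi_\delta|_\Gamma)$. By \eqref{P}, $z_\Gamma$ vanishes near $x_0$, so $\langle z_{[0]},\psi\rangle=0$. By \eqref{key}, $|w|_{L^2(\cO)}=O(\delta^\infty)$. Let $\eta$ be a fixed cut-off function with small support, equal to $1$ near $x_0$. The trace inequality gives
\[
|\eta w_\Gamma|^2_{L^2(\Gamma)}\leq C|\eta w|_{L^2(G)}|\eta w|_{H^1(G)}=O(\delta^\infty).
\]
The left-hand side of \eqref{test} is therefore $O(\delta^\infty)$. Its right-hand side is $\int_\Gamma\varphi_\delta^2\,d\sigma\geq c\delta^{N-1}$. This contradiction completes the proof.
\end{proof}

The first step of this proof also shows that a control in the noise terms is needed.

\begin{prop}\label{nov}
If $\cO\not\subset\overline{G_0}$, there is $\xi\in\mathcal X$ for which no controls with $v=0$ insensitize $J$ almost surely.
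\end{prop}

\begin{proof}
Suppose the contrary, and repeat Step 1 above with $v=0$. The argument used for $z_\varepsilon(t_0)$ now applies to $y_\varepsilon(t_0)$ as well. Thus \eqref{P} holds with $y(0)=0$ in addition.

Fix $x_0\in\cO\setminus\overline{G_0}$ and a nonzero $Y^0\geq0$ in $C_c^\infty((0,1)\times\R^N)$. Put $Y=Y^0(t/\delta^2,(x-x_0)/\delta)$ and $f=Y'+LY$. Let $z_1$ solve $-z_1'+\tL z_1=Y$, $z_1(T')=0$. Near $x_0$, the function $y-Y$ solves a homogeneous heat equation with zero initial value, and it is the right-hand side of the backward equation for $z-z_1$. By \eqref{P} and interior estimates, every derivative of $z_1(0)=-(z-z_1)(0)$ is $O(\delta^{-n_0})$ in a fixed neighborhood of $x_0$, with $n_0$ independent of its order.

Rescaling the equation for $z_1$ shows that $\delta^{-2}z_1(0,x_0+\delta x)$ converges weakly in $L^2(\R^N)$ to $\int_0^1e^{t\Delta}Y^0(t)\,dt$, which is positive. But all derivatives of this limit of order greater than $n_0+2$ vanish. It is then a nonzero polynomial in $L^2(\R^N)$, which is absurd.
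\end{proof}

\section{Conclusion and further comments}\label{s6}

Passing from the expected energy to the energy itself adds the constraint $Z=-Bz$ to the forward-backward cascade. Since $Z$ must respect the trace relation between bulk and surface, this constraint detects a mismatch of the noise coefficients on the observed boundary. Since it holds at every time, it also detects an uncontrolled interface. In the setting of Corollary \ref{iff}, these are the only obstructions. We close with three questions that we have not settled.

\begin{enumerate}
\item Are the conditions \eqref{N} sufficient in the two cases of Remark \ref{gap}? A first example is $\cO=G$ and $b_2=a_2|_\Gamma$, with $\cO_\Gamma$ a proper part of $\Gamma$.
\item What replaces \eqref{S} for the adapted coefficients allowed in \cite{BBEO}? Our superposition argument needs $L$ and $\tL$ to be deterministic.
\item One may ask only that $\E\varphi(J)$ be insensitive for every smooth compactly supported $\varphi$, that is, that the law of $J$ be insensitive. Can this be achieved whenever $G_0\cap\cO\neq\emptyset$?
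\end{enumerate}

\end{document}
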